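# A Short Proof of Strong Convergence of a Viscosity Scheme for Generalized Mixed Equilibrium Problems and Demimetric Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a known strong convergence theorem for a viscosity scheme in a Hilbert space. The scheme seeks a common solution of two countable families of problems: monotone generalized mixed equilibrium problems with inverse strongly monotone mappings, and fixed point problems for demiclosed demimetric mappings posed in a Banach space through a bounded linear operator. As in the original theorem, a common solution is assumed to exist, and the parameter conditions are unchanged. The proof examines one inequality at the steps where the distance to the expected limit fails to decrease by a prescribed amount. It needs no preliminary bound on the iterates, no lemma on real sequences, no resolvent identity and no demiclosedness principle for nonexpansive mappings.

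**Keywords:** generalized mixed equilibrium problem, demimetric mapping, viscosity approximation, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $A:C\to H$, the *generalized mixed equilibrium problem* of Peng and Yao [2] asks for $x\in C$ with

$$F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

We write $\mathrm{GMEP}(F,\varphi,A)$ for its solution set. Three special cases are familiar:

1) $A=0$ gives the mixed equilibrium problem [3], with solution set $\mathrm{MEP}(F,\varphi)$;
2) $A=0$ and $\varphi=0$ give the equilibrium problem;
3) $F=0$ and $\varphi=0$ give the variational inequality problem.

We combine (1) with fixed point problems for the following class of mappings, due to Takahashi [4].

**Definition 1.1** Let $E$ be a smooth Banach space with duality mapping $J$, and let $k<1$. A mapping $T:E\to E$ with nonempty fixed point set $\mathrm{Fix}(T)$ is *$k$-demimetric* if

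$$2\langle w-q,J(w-Tw)\rangle\ge(1-k)\|w-Tw\|^2,\qquad\forall w\in E,\ q\in\mathrm{Fix}(T).\tag{2}$$

The main theorem of [1] establishes strong convergence of the iteration

$$x_{n+1}=P_C(\alpha_nf_nx_n+\beta_ny_n+\gamma_nz_n),$$

a viscosity method in the sense of Moudafi [5]. Here $f_n$ is a contraction, $y_n$ averages resolvent steps for countably many problems (1), and $z_n$ averages steps for countably many demimetric mappings. The proof in [1] first bounds the iterates. It then treats two cases, using the lemmas of Xu [6] and Maingé [7] on real sequences. Weak cluster points are identified through nested subsequences and a comparison of resolvents with different parameters.

More economical methods are known for theorems of this kind. Aoyama and Kohsaka [8] proved a general viscosity theorem for sequences of quasinonexpansive mappings, and Aoyama [9] used a theorem of that type to simplify the analysis of

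$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(\beta_nTx_n+(1-\beta_n)Sx_n\big).$$

The lemmas of Saejung and Yotkaew [10] and of He and Yang [11] package the two cases as a criterion on subsequences. Related criteria are used in the recent papers [12] [13]. In these approaches part of the convergence argument is moved into the quoted result. One can also avoid the two cases by keeping the residual, divided by $\alpha_n$, inside Xu's lemma, a device that we recall from work on split problems such as [14]. That route still uses a bound on the iterates and Xu's lemma.

This leaves two questions:

1) Can the theorem of [1] be proved briefly without a general convergence theorem, a lemma on real sequences or a preliminary bound on the iterates?
2) Can the varying resolvent parameters be handled directly from the definition of the resolvent?

We answer both affirmatively, under the hypotheses of [1] as listed in Section 3. The theorem belongs to [1], and our contribution is the proof. Remarks 3.2 and 3.3 compare it with the methods above and credit its ingredients.

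## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The duality mapping $J:E\to E^*$ of a smooth real Banach space satisfies $\langle w,Jw\rangle=\|w\|^2=\|Jw\|^2$. The metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad\forall x\in H,\ y\in C.\tag{3}$$

**Definition 2.1**

1) $A:C\to H$ is *$\mu$-inverse strongly monotone* ($\mu$-ism), where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y\in C$.
2) $f:C\to H$ is a *$v$-contraction*, where $0<v<1$, if $\|fx-fy\|\le v\|x-y\|$ for all $x,y\in C$.
3) A sequence $\{f_n\}$ is *stable* on a set $\Gamma$ if $f_nq=f_1q$ for all $n$ and all $q\in\Gamma$.
4) $T:E\to E$ is *demiclosed* if $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$ imply $Tw=w$.

From now on $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $F$ satisfies, for all $x,y\in C$:

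- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$, the *resolvent* $K_rx$ is the unique $w\in C$ such that

$$F(w,y)+\varphi(y)-\varphi(w)+\tfrac1r\langle y-w,w-x\rangle\ge0,\qquad\forall y\in C.\tag{4}$$

That $K_r$ is well defined is presupposed by the statement of the theorem, and is classical. By [15] and [16, Lemma 2.12], if a bifunction $G$ satisfies (A1), (A2), (A4) and is upper semicontinuous along segments in its first variable, then for each $x\in H$ exactly one $w\in C$ satisfies $G(w,y)+\langle y-w,w-x\rangle\ge0$ for all $y\in C$. This applies to $G(w,y)=r\big(F(w,y)+\varphi(y)-\varphi(w)\big)$. We use nothing about $K_r$ beyond its definition.

**Lemma 2.2** Let $A:C\to H$ be $\mu$-ism, and put $D_rx=x-K_r(x-rAx)$ for $x\in C$ and $r>0$. Then:

1) $D_rx=0$ if and only if $x\in\mathrm{GMEP}(F,\varphi,A)$;
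2) $\langle x-q,D_rx\rangle\ge\big(1-\frac r{4\mu}\big)\|D_rx\|^2$ for every $q\in\mathrm{GMEP}(F,\varphi,A)$;
3) if $x_n\in C$, $x_n\rightharpoonup\bar x$, $\inf_nr_n>0$ and $D_{r_n}x_n\to0$, then $\bar x\in\mathrm{GMEP}(F,\varphi,A)$.

**Proof.** By (4), $e=D_rx$ is the unique vector for which $w=x-e$ lies in $C$ and

$$F(w,y)+\varphi(y)-\varphi(w)+\langle Ax-e/r,\,y-w\rangle\ge0,\qquad\forall y\in C.\tag{5}$$

For $e=0$ this is (1), which proves 1).

Now let $x'\in C$, $s>0$, $e'=D_sx'$ and $w'=x'-e'$. Add (5) with $y=w'$ to the corresponding inequality for $w'$ with $y=w$. By (A2),

$$\begin{aligned}\Big\langle\frac er-\frac{e'}s,\,w-w'\Big\rangle&\ge\langle Ax-Ax',\,(x-x')-(e-e')\rangle\\&\ge\mu\|Ax-Ax'\|^2-\|Ax-Ax'\|\,\|e-e'\|\ \ge\ -\frac{\|e-e'\|^2}{4\mu}.\end{aligned}\tag{6}$$

Taking $x'=q$, so that $e'=0$, gives 2).

For 3), note that $\bar x\in C$, and take $(x,r)=(x_n,r_n)$ and $(x',s)=(\bar x,\mu)$. On the left of (6), the first factor tends strongly to $-e'/\mu$ and the second tends weakly to $e'$. Hence $-\|e'\|^2/\mu\ge-\|e'\|^2/(4\mu)$. So $e'=0$, and 1) applies. ∎

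## 3. Main Results

The standing assumptions are these:

1) $H$, $C$, $F$, $\varphi$ and $K_r$ are as above;
2) $E$ is a smooth, strictly convex and reflexive real Banach space with duality mapping $J$;
3) $B:H\to E$ is a nonzero bounded linear operator with adjoint $B^*:E^*\to H$;
4) $A_j:C\to H$ is $\mu_j$-ism for each $j\in\mathbb N$, and $\mu=\inf_j\mu_j$;
5) $T_i:E\to E$ is $k_i$-demimetric and demiclosed for each $i\in\mathbb N$, and $k=\sup_ik_i<1$;
6) $\Gamma=\bigcap_iB^{-1}\mathrm{Fix}(T_i)\cap\bigcap_j\mathrm{GMEP}(F,\varphi,A_j)$ is nonempty;
7) the mappings $f_n:C\to H$ are $v$-contractions, and $\{f_n\}$ is stable on $\Gamma$.

The corresponding list in [1] calls $C$ a closed subspace and includes an auxiliary condition for the existence of $K_r$. We allow any nonempty closed convex $C$ and do not need that condition.

**Theorem 3.1** ([1, Theorem 3.1]) Let $x_1\in C$ and

$$\begin{cases}z_n=x_n-\tau\sum_{i=1}^\infty\sigma_iB^*J(I-T_i)Bx_n,\\[2pt]y_n=\sum_{j=1}^\infty\delta_jK_{r_n}(I-r_nA_j)x_n,\\[2pt]x_{n+1}=P_C(\alpha_nf_nx_n+\beta_ny_n+\gamma_nz_n),\end{cases}\tag{7}$$

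where $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\delta_j,\sigma_i>0$, and

- (i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$ and $\alpha_n+\beta_n+\gamma_n=1$;
- (iii) $0<\tau<(1-k)/\|B\|^2$;
- (iv) $\sum_j\delta_j=\sum_i\sigma_i=1$;
- (v) $0<a\le r_n\le b<2\mu$.

Then (7) is well defined, $\Gamma$ is closed and convex, and $\{x_n\}$ converges strongly to the unique $p\in\Gamma$ with $p=P_\Gamma f_1p$.

**Proof.** *Step 1. The scheme and the point $p$ are well defined.* Put

$$D_{j,r}x=x-K_r(x-rA_jx),\qquad U_ix=Bx-T_iBx.$$

For $x\in C$, $q\in\Gamma$, $0<r\le b$ and all $i,j$, Lemma 2.2(2) and inequality (2) give

$$\begin{aligned}2\langle x-q,D_{j,r}x\rangle&\ge\Big(2-\frac b{2\mu}\Big)\|D_{j,r}x\|^2,\\2\langle x-q,B^*JU_ix\rangle&\ge(1-k)\|U_ix\|^2.\end{aligned}\tag{8}$$

Thus $\|D_{j,r}x\|\le2\|x-q\|$ and $\|U_ix\|\le2\|B\|\|x-q\|/(1-k)$, so all the series in this proof converge absolutely.

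Conversely, a point $q\in C$ satisfying all the inequalities (8) lies in $\Gamma$, as the choice $x=q$ shows. These inequalities are affine and continuous in $q$, so $\Gamma$ is closed and convex. The contraction $P_\Gamma f_1$ of $\Gamma$ therefore has a unique fixed point $p$. With $u=f_1p-p$, (3) gives

$$\langle u,q-p\rangle\le0,\qquad\forall q\in\Gamma.\tag{9}$$

*Step 2. The basic inequality.* Put

$$d_n=\|x_n-p\|,\qquad Y_n=\sum_j\delta_j\|D_{j,r_n}x_n\|^2,\qquad Z_n=\sum_i\sigma_i\|U_ix_n\|^2.$$

By convexity of $\|\cdot\|^2$ and (8),

$$\begin{aligned}\|y_n-p\|^2&\le\sum_j\delta_j\|x_n-p-D_{j,r_n}x_n\|^2\le d_n^2-\Big(1-\frac b{2\mu}\Big)Y_n,\\\|z_n-p\|^2&\le\sum_i\sigma_i\|x_n-p-\tau B^*JU_ix_n\|^2\le d_n^2-\tau\big(1-k-\tau\|B\|^2\big)Z_n.\end{aligned}$$

By (i) and (ii), $\inf_n\beta_n>0$ and $\inf_n\gamma_n>0$. So by (iii) and (v), the numbers $\beta_n(1-\frac b{2\mu})$ and $\gamma_n\tau(1-k-\tau\|B\|^2)$ have a common lower bound $c>0$.

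Let $h_n=\alpha_nf_nx_n+\beta_ny_n+\gamma_nz_n$. Since $f_np=f_1p$,

$$h_n-p=\alpha_nu+\alpha_n(f_nx_n-f_np)+\beta_n(y_n-p)+\gamma_n(z_n-p).$$

Using (3), the Cauchy–Schwarz inequality and $2st\le s^2+t^2$, we get

$$\begin{aligned}2d_{n+1}^2&\le2\langle h_n-p,x_{n+1}-p\rangle\\&\le2\alpha_n\langle u,x_{n+1}-p\rangle+\alpha_nv(d_n^2+d_{n+1}^2)\\&\qquad+\beta_n\big(\|y_n-p\|^2+d_{n+1}^2\big)+\gamma_n\big(\|z_n-p\|^2+d_{n+1}^2\big)\\&\le2\alpha_n\langle u,x_{n+1}-p\rangle+\big(1-(1-v)\alpha_n\big)(d_n^2+d_{n+1}^2)-c(Y_n+Z_n).\end{aligned}$$

Rearranging gives

$$(1-v)(d_n^2+d_{n+1}^2)+c\,\frac{Y_n+Z_n}{\alpha_n}\le\frac{d_n^2-d_{n+1}^2}{\alpha_n}+2\langle u,x_{n+1}-p\rangle.\tag{10}$$

*Step 3. Convergence.* Fix $\varepsilon>0$ and let

$$N=\{n:\ d_n^2-d_{n+1}^2\le\varepsilon\alpha_n\}.$$

This set is infinite, since otherwise $\sum_n\alpha_n=\infty$ would force $d_n^2\to-\infty$.

For $n\in N$, the right side of (10) is at most $\varepsilon+2\|u\|d_{n+1}$, while the left side is at least $(1-v)d_{n+1}^2$. So $d_{n+1}$ is bounded on $N$, and hence so is the whole left side. Thus, as $n\to\infty$ in $N$, the points $x_n$ stay bounded, $Y_n+Z_n=O(\alpha_n)\to0$, and

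$$\|x_{n+1}-x_n\|\le\|h_n-x_n\|\le\alpha_n(\|u\|+2d_n)+\sqrt{Y_n}+\tau\|B\|\sqrt{Z_n}\to0.$$

All weights are positive, so $D_{j,r_n}x_n\to0$ and $Bx_n-T_iBx_n\to0$ along $N$ for each $i$ and $j$. By Lemma 2.2(3), the weak continuity of $B$ and the demiclosedness of the $T_i$, every weak subsequential limit of the bounded sequence $\{x_n\}_{n\in N}$ lies in $\Gamma$. Hence (9) gives

$$\limsup_{n\in N}\,\langle u,x_{n+1}-p\rangle=\limsup_{n\in N}\,\langle u,x_n-p\rangle\le0.$$

Returning to (10), we find $m\in N$ such that

$$(1-v)d_{n+1}^2\le2\varepsilon\tag{11}$$

for all $n\in N$ with $n\ge m$. For $n\notin N$ we have $d_{n+1}<d_n$. By induction from $m$, (11) therefore holds for every $n\ge m$. Since $\varepsilon$ was arbitrary, $x_n\to p$. ∎

**Remark 3.2** Once $K_r$ is defined, the proof uses only elementary Hilbert space facts and Banach's contraction principle. It is simpler than the approaches described in Section 1 in the following respects.

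- On $N$, inequality (10) supplies boundedness, the vanishing of the residuals and the final estimate. Off $N$, the distance decreases by definition. This replaces the boundedness induction, both cases and both lemmas on real sequences in [1].
- A proof through a general theorem such as that of [8], through the criteria of [10] [11], or through Xu's lemma would still need descent estimates and the identification of weak limits. It would also rest on the quoted result and on a global bound for the iterates. Here their place is taken by the observation that $N$ is infinite and the one-line induction after (11).
- Inequality (6) gives both the descent estimate and the identification of weak limits for the equilibrium problems. We do not use nonexpansiveness of $K_r$ or $I-rA_j$, a resolvent identity, a convergent subsequence of $\{r_n\}$, or Browder's demiclosedness principle.
- The inequalities (8) also show that $\Gamma$ is closed and convex, so no separate results on the solution sets are needed.

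**Remark 3.3** Several ingredients are borrowed. Attention to the indices at which the distance fails to decrease is Maingé's idea [7], and sorting steps by a descent threshold is an old device in the analysis of subgradient methods. The completion of the square in (6) and the constant in Lemma 2.2(2) are standard for forward–backward splitting; see [17, Corollary 4.4] and [18, Section 8]. Fixed point sets are described as intersections of half-spaces in [19]. The estimate for $\|z_n-p\|^2$ and the use of (3) in Step 2 follow [1]. What we add is the arrangement of these ideas around (6) and (10), which makes the auxiliary results unnecessary.

## 4. Consequences of the Main Result

As in [1], we record two special cases.

**Corollary 4.1** Let the standing assumptions hold with all $A_j=0$, so that $y_n=K_{r_n}x_n$ and $\Gamma=\bigcap_iB^{-1}\mathrm{Fix}(T_i)\cap\mathrm{MEP}(F,\varphi)$. Let the parameters be as in Theorem 3.1, with (v) replaced by $0<a\le r_n\le b<\infty$. Then the sequence (7) converges strongly to $p=P_\Gamma f_1p$.

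**Proof.** The zero mapping is $b$-ism, so Theorem 3.1 applies with $\mu=b$. ∎

**Corollary 4.2** Under the standing assumptions, suppose that each $T_i$ is *directed*, that is, $\langle T_iw-q,J(w-T_iw)\rangle\ge0$ for all $w\in E$ and $q\in\mathrm{Fix}(T_i)$. Let the parameters be as in Theorem 3.1, with (iii) replaced by $0<\tau<2/\|B\|^2$. Then the sequence (7) converges strongly to $p=P_\Gamma f_1p$.

**Proof.** Adding $\|w-T_iw\|^2$ to both sides of the defining inequality gives (2) with $k=-1$. ∎

## 5. Numerical Example

The following example shows that $d_n$ need not be monotone.

**Example 5.1** Take $H=C=\mathbb R^3$, $E=\mathbb R$, $F=0$ and $\varphi=0$, so that $K_r=I$. For $x=(\xi_1,\xi_2,\xi_3)$, let

$$A_jx=(\xi_1,0,0),\qquad Bx=\xi_2,\qquad T_i=0,\qquad f_nx=(1,1,1).$$

Then we may take $\mu=1$ and $k=-1$. The set $\Gamma$ is the third coordinate axis, and $p=(0,0,1)$. Choose $\tau=r_n=1$, $\alpha_n=\frac1{n+1}$, $\beta_n=\gamma_n=\frac n{2(n+1)}$ and $\delta_i=\sigma_i=2^{-i}$.

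Starting at $x_1=p$, the scheme gives $x_n=(t_n,t_n,1)$ with $(n+1)t_{n+1}=1+\frac12nt_n$. Hence

$$t_n=\frac{2-2^{2-n}}n,$$

whose first values are $0,\frac12,\frac12,\frac7{16},\frac38$. The iterates first leave $p$ and then converge to it.

## 6. Conclusion

The strong convergence theorem of [1], with its full range of parameters, follows from two elementary estimates. Inequality (6) handles the equilibrium problems directly from the definition of the resolvent. Inequality (10), used only at steps of small descent, gives convergence of the whole sequence.
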